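# Piecewise-stationary Pricing with Surveys: What the Second Question Buys

Claude

*Autonomous unpublished manuscript*

## Abstract

A vendor posts prices to $T$ customers whose demand changes at unknown instants, and may ask each customer whether $\ell$ other prices would have been accepted. For every $\ell$, we determine the minimax regret against a large class of pricing experts up to absolute constants. Suppose that there are $n$ experts, $k$ stationary intervals and a gap $\Delta$, and let $K=k\log(nT)$. Over long horizons, the regret is of order $\sqrt{KT/\Delta}$ with no question, $K/\Delta^2$ with one, and $(K/\Delta)(1+\log^2(1/\Delta)/\ell)$ with $\ell\ge2$. One question comes within logarithmic factors of full information when demand is stationary, but it thus falls short by a polynomial factor when demand can change. A second question removes this factor. The separation also holds for a fixed list of prices. Without a gap, the regret is of order $\sqrt{KT}\,(1+\log(T/K)/\sqrt\ell)$ for every $\ell\ge1$.

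## 1. Introduction

An agent that observes only the arm it plays must give up reward to watch the other arms for changes. Side observations remove this conflict: Yu and Mannor (2009) showed that they allow logarithmic regret under piecewise-stationary rewards. One of their motivating examples is a vendor who surveys each customer about prices that were not offered. Their analysis treats the prices as unrelated arms, so that $\ell$ questions shorten the detection delay by a factor $\ell$.

However, all the answers at one step come from the same customer. We ask what each successive question is worth once this is taken into account. Two examples suggest that the questions are far from interchangeable.

**Example 1.1 (Pairs of answers).** Two prices are so close that only a fraction $h$ of the customers accept one and refuse the other. The difference between two answers then has variance at most $h$ if they come from one customer. It may have constant variance if they come from two. A sale and one question already form such a pair.

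**Example 1.2 (Watching for a change).** A vendor who has found the best price wants to keep posting it. A better price may then emerge far away. To watch that region with a pair of answers, the vendor must either post a bad price or ask two questions.

Section 2 gives the setting and Section 3 discusses earlier work. Section 4 presents an algorithm and its regret, and Section 5 proves matching lower bounds. Section 6 discusses extensions and limitations.

## 2. Setting

There are $n\ge2$ experts and $T\ge2$ customers. We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and $X\asymp Y$ if also $Y\lesssim X$.

### 2.1. Reward Process

Customer $t$ has a hidden valuation $v_t\in[0,1]$. Expert $i$ recommends a price $z_t(i)\in[0,1]$, which may reflect the customer's features. Its reward is
$$b_t(i)=z_t(i)\,\mathbf 1_{[v_t\ge z_t(i)]},\qquad \beta_t(i)=\mathbb E\, b_t(i).$$
The pairs $(z_t,v_t)$ are independent across time. Their distribution is constant on each of at most $k$ intervals that partition $\{1,\dots,T\}$. The intervals and the distributions are fixed in advance and unknown. If every expert always recommends the same price, we speak of a *price list*; this is the case in Yu and Mannor's example.

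### 2.2. Decision-maker

**Assumption 2.1 (Survey).** At step $t$, the vendor sees $z_t$, posts a price $x_t\in[0,1]$, and observes $\mathbf 1_{[v_t\ge x_t]}$. The vendor then chooses a set of at most $\ell$ prices and observes $\mathbf 1_{[v_t\ge y]}$ for each $y$ in the set. All choices may be randomized.

### 2.3. Notion of Regret

The baseline follows the best expert of each interval:
$$R_T=\sum_{t=1}^T\max_i\beta_t(i)-\sum_{t=1}^T\mathbb E\big[x_t\mathbf 1_{[v_t\ge x_t]}\big].$$

## 3. Related Works

### 3.1. Bandits with Side Observations

Without side observations, piecewise-stationary bandits have regret $\Omega(\sqrt T)$ (Garivier & Moulines, 2008). With them, Yu and Mannor (2009) obtain a bound with leading terms $kn\log(T)/(\ell\epsilon^2)$ and $kn\log(T)/\Delta$, where $\epsilon$ is a known lower bound on the size of the changes. Later work treats adversarial rewards (Avner et al., 2012), stationary gap-dependent bounds (Rouyer & Seldin, 2020), and regret on every interval (Lu et al., 2024). These works concern unstructured arms, and their worst-case bounds are polynomial in $n$.

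### 3.2. Pricing with One or Two Observations

With the sale alone, the regret against the best price is of order $T^{2/3}$ up to logarithms (Kleinberg & Leighton, 2003). The closest works to ours concern a second observation. For stationary valuations, Dai et al. (2026) show that two choices are as good as full feedback, instance by instance. For adversarial pricing with expert advice, Zuo (2026) obtains the full-information rate up to logarithmic factors from two-point feedback.

The drop from $T^{2/3}$ to nearly $\sqrt T$ is therefore known. To our knowledge, three things here are new: the polynomial separation between one and two questions under changing demand, the exact logarithmic loss relative to full information, and the joint dependence on $\ell$, $\Delta$, $k$ and $T$.

### 3.3. Techniques

We use exponential weights over experts (Auer et al., 2002) with fixed share (Herbster & Warmuth, 1998). Threshold queries at the quantiles of such weights appear in (Okoroafor et al., 2023). Our estimator is of the randomized multilevel type (Giles, 2008; Rhee & Glynn, 2015). Gaps enter through the self-bounding argument of (Gaillard et al., 2014; Zimmert & Seldin, 2021).

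The lower bound perturbs an equal-revenue demand, as in (Kleinberg & Leighton, 2003), during a poorly explored window, as in (Garivier & Moulines, 2008). To obtain the exact logarithms, we add a perturbation of logarithmic shape and a truncated second-moment argument over random advice.

## 4. Pricing with Surveys

We make one assumption on the rewards. It is vacuous when $\Delta=0$.

**Assumption 4.1 (Gap).** There is a known $\Delta\ge0$ such that, on each stationary interval, some expert $i^*$ satisfies $\beta_t(i^*)\ge\beta_t(i)+\Delta$ for all $i\ne i^*$.

### 4.1. The PQS Algorithm

The paired quantile survey (PQS) algorithm of Figure 1 has two components.

*Quantiles.* Let $q$ be a distribution over experts and $M$ a power of two. Arrange the experts along $[0,1)$ in increasing order of their current prices, with expert $i$ occupying a half-open interval $I_i$ of length $q(i)$. For $a=0,\dots,M-1$, let $y_a$ be the price of the expert located at $a/M$, and let $y_M=1$. Define
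$$g(a)=y_{a+1}\mathbf 1_{[v_t\ge y_a]},\qquad a=0,\dots,M-1.$$
The customer's response to the price $y_a$ reveals $g(a)$.

*Probes.* Let $H$ be a power of two with $M=2^dH$, $d\ge0$. A probe draws $u$ uniformly from $\{0,\dots,M-1\}$. Independently, it draws a level $j\in\{0,\dots,d-1\}$ with probability $\pi_j$ proportional to $1/d+2^{-j}$. Let $u'$ be $u$ with its binary digit of weight $2^j$ flipped. Let $B_j(u)\in\mathbb R^M$ be the indicator of the aligned block of $2^j$ indices containing $u$. Set
$$G=H\,(g(u)-1)\,B_d(u),\qquad D=\frac{M\,(g(u)-g(u'))}{2^{j+2}\pi_j}\,\big(B_j(u)-B_j(u')\big).$$
If $d=0$, set $u'=u$ and $D=0$. Below, $\lfloor x\rfloor_2$ is the largest power of two not exceeding $x$.

> **Input:** rate $\eta\in(0,1/4]$ and number of questions $\ell$. Let $p_1$ be uniform. At each step $t$:
>
> 1. **(Leader.)** If some expert has weight at least $1/2$, call one such expert $i^\circ$ the leader, set $s=1-p_t(i^\circ)$, and let $q$ be $p_t$ conditioned on the other experts. Otherwise, set $s=1$ and $q=p_t$.
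> 2. **(Resolution.)**
>    - If $\ell=0$, set $H=M=\lfloor1+\sqrt{s/\eta}\rfloor_2$.
>    - If $\ell=1$, set $H=\lfloor1/\bar s\rfloor_2$ and $M=\lfloor\bar s/\eta\rfloor_2$, where $\bar s=\max(s,\sqrt\eta)$.
>    - If $\ell\ge2$, set $H=1$ and $M=\lfloor1/\eta\rfloor_2$.
> 3. **(Sale.)** Draw a probe and an independent Bernoulli($s$) variable $\iota$. Post $y_u$ if $\iota=1$, and the leader's price otherwise.
> 4. **(Survey.)**
>    - If $\ell=0$, set $\hat g=1+\iota G/s$.
>    - If $\ell=1$, ask about $y_{u'}$ when $\iota=1$ and about $y_u$ when $\iota=0$. Set $\hat g=1+G+\iota D/s$.
>    - If $\ell\ge2$, draw $\lfloor\ell/2\rfloor$ new independent probes and ask about both prices of each. Let $\hat g$ be the average of $1+G+D$ over them.
> 5. **(Update.)** For the leader, set $\hat b_t(i^\circ)=(1-\iota)b_t(i^\circ)/(1-s)$. For every other $i$, let $\hat b_t(i)$ be the average of $\hat g(\lfloor Mx\rfloor)$ over $x\in I_i$. With $Z_t=\sum_ip_t(i)e^{\eta\hat b_t(i)}$, set
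> $$p_{t+1}(i)=\Big(1-\frac1T\Big)\frac{p_t(i)e^{\eta\hat b_t(i)}}{Z_t}+\frac1{nT}.$$

*Figure 1.* Paired quantile survey (PQS) algorithm.

### 4.2. PQS Regret

Let
$$K=k\log(nT),\qquad \delta=\sqrt{K/T},\qquad V(y)=1+\frac{\log^2(1/y)}{\ell}\quad(\ell\ge1).$$
With the convention $1/0=\infty$, define
$$\rho_\ell=\begin{cases}\min\big\{K^{1/3}T^{2/3},\ \sqrt{KT/\Delta}\big\},&\ell=0,\\[4pt] \sqrt{KT}\,\log\big(1+\delta/\max(\Delta,\delta)^2\big),&\ell=1,\\[4pt] \min\big\{\sqrt{KT\,V(\delta)},\ K\,V(\Delta)/\Delta\big\},&\ell\ge2.\end{cases}$$
Throughout, $c_0>0$ is a sufficiently small absolute constant.

**Theorem 4.1 (PQS regret).** *Suppose that Assumptions 2.1 and 4.1 hold, with $\Delta,\delta\le c_0$. For every $n\ge2$ and $\ell\ge0$, the PQS algorithm with the rate $\eta$ given in Step 5 below satisfies $R_T\lesssim\rho_\ell$.*

*Remark 1 (Long horizons).* If $T\ge K/\Delta^4$, then $\rho_0=\sqrt{KT/\Delta}$, $\rho_1\asymp K/\Delta^2$, and $\rho_\ell\asymp KV(\Delta)/\Delta$ for $\ell\ge2$. The last two bounds are attained without knowledge of $k$.

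*Remark 2 (Query-regret trade-off).* Yu and Mannor propose choosing $\ell$ to minimize $c_q\ell+R_T/T$, where $c_q$ is the cost of a question, on the premise that their bound is tight. Theorem 5.1 below proves this premise for $\rho_\ell$ when $n>T$. For instance, when $\Delta=0$, an order-optimal choice among $\ell\ge1$ is $\lceil(\delta\log(1/\delta)/c_q)^{2/3}\rceil$.

*Proof of Theorem 4.1.* We first analyze one probe, then one step of the algorithm. We then sum over time, use the gap, and choose $\eta$. In Steps 1 and 2, we condition on $p_t,z_t,v_t$. We write $\|h\|^2=M^{-1}\sum_ah(a)^2$.

**Step 1 (Probes).** Let $g_j$ be obtained by averaging $g$ over aligned blocks of length $2^j$, so that $g_0=g$. Then $\mathbb EG=g_d-1$, $G\le0$ and $\|G\|^2\le H$.

Fix a level $j$ and an index $a$. The value $D(a)$ can be nonzero only if $u$ lies in the block of length $2^{j+1}$ containing $a$, which has probability $2^{j+1}/M$. Given this event, the $a$-th coordinate of $(g(u)-g(u'))(B_j(u)-B_j(u'))$ has mean $2(g_j-g_{j+1})(a)$. Hence,
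$$\mathbb ED=\sum_{j<d}(g_j-g_{j+1})=g-g_d.$$

The function $g$ takes values in $[0,1]$, is nondecreasing up to some index, and vanishes afterwards. Its oscillations over disjoint blocks thus sum to at most $2$. Consequently,
$$\mathbb E\big[(g(u)-g(u'))^2\mid j\big]\le2^{j+2}/M.$$
Moreover, $\|D\|^2=M(g(u)-g(u'))^2/(2^{j+3}\pi_j^2)$ and $\pi_j\ge\frac13\max(1/d,2^{-j})$. It follows that
$$\mathbb E\|D\|^2\le\sum_{j<d}\frac1{2\pi_j}\le\frac32d^2,\qquad |D|\le\frac34M.$$

In all three cases of Figure 1, we therefore have $\mathbb E\hat g=g$. We also have $\eta\hat g\le\eta+3/4\le1$; for $\ell=1$, this holds because $d\ge1$ forces $s>\sqrt\eta$ and $M\le s/\eta$. The variance $\sigma^2=\mathbb E\|\hat g-g\|^2$ is at most
$$\frac Ms\quad(\ell=0),\qquad 2H+\frac{3d^2}s\quad(\ell=1),\qquad\frac{2+3d^2}{\lfloor\ell/2\rfloor}\quad(\ell\ge2).\tag{1}$$

**Step 2 (One step).** If $I_i$ meets $[a/M,(a+1)/M)$, then $y_a\le z_t(i)\le y_{a+1}$, and so
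$$0\le g(a)-b_t(i)\le(y_{a+1}-y_a)+\mathbf 1_{[y_a\le v_t<y_{a+1}]}.$$
The right-hand side sums over $a$ to at most $2$. Hence,
$$\mathbb E\hat b_t(i)\ge b_t(i)\ \text{ for all }i,\qquad\mathbb E\langle p_t,\hat b_t\rangle\le\langle p_t,b_t\rangle+2s/M.\tag{2}$$
The price $y_a$ earns at least $g(a)-(y_{a+1}-y_a)$. Therefore,
$$\mathbb E\big[x_t\mathbf 1_{[v_t\ge x_t]}\big]\ge\langle p_t,b_t\rangle-s/M.\tag{3}$$

Let $b^\circ=b_t(i^\circ)$ if there is a leader, and $b^\circ=0$ otherwise. Since $e^x\le1+x+x^2$ for $x\le1$,
$$\eta^{-1}\log Z_t\le\langle p_t,\hat b_t\rangle+\eta\sum_ip_t(i)(\hat b_t(i)-b^\circ)^2.$$
In expectation, the leader contributes $s(b^\circ)^2\le s$ to the last sum. By Jensen's inequality, the other experts contribute at most $s\,\mathbb E\|\hat g-b^\circ\|^2\le s(\sigma^2+1)$. Thus,
$$\eta^{-1}\mathbb E\log Z_t\le\langle p_t,b_t\rangle+\omega_t,\qquad\omega_t=2s/M+\eta s(\sigma^2+2).\tag{4}$$

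We now substitute (1) and the values of $H$ and $M$, noting that $2^d\le2\bar s^2/\eta$ when $\ell=1$. This gives $\omega_t\lesssim\psi_\ell(s)$, where
$$\psi_0(s)=\eta+\sqrt{\eta s},\qquad\psi_1(s)=\begin{cases}s\sqrt\eta,&s\le\sqrt\eta,\\ \eta\log^2(es/\sqrt\eta),&s>\sqrt\eta,\end{cases}$$
and $\psi_\ell(s)=s\eta V(\eta)$ for $\ell\ge2$.

**Step 3 (Summing over time).** Let $i_t^*$ be the expert of Assumption 4.1 at time $t$. At the start of an interval, its weight is at least $1/(nT)$. The update gives
$$\eta\hat b_t(i)-\log Z_t\le\log\frac{p_{t+1}(i)}{p_t(i)}+\frac1{T-1}.$$
At the last step of an interval, we use instead $\eta\hat b_t(i)-\log Z_t\le-\log p_t(i)$. Telescoping yields
$$\sum_t\big(\eta\hat b_t(i^*_t)-\log Z_t\big)\le K+1\le2K.$$
Let $\tilde R=\sum_t\mathbb E[b_t(i_t^*)-\langle p_t,b_t\rangle]$. By (2), (3) and (4),
$$\tilde R\le\frac{2K}\eta+\sum_t\mathbb E\omega_t,\qquad R_T\le\tilde R+\sum_t\mathbb E\omega_t.\tag{5}$$

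**Step 4 (Using the gap).** The value $s_t$ of $s$ at step $t$ satisfies $s_t\le2(1-p_t(i))$ for every $i$. Since $p_t$ is independent of $(z_t,v_t)$,
$$\tilde R\ge\Delta\sum_t\mathbb E[1-p_t(i_t^*)]\ge\frac\Delta2\sum_t\mathbb Es_t.\tag{6}$$
Write $\tilde R=2\tilde R-\tilde R$, and apply (5) to the first term and (6) to the second. For an absolute constant $C$, we obtain
$$R_T\le\frac{4K}\eta+T\,\Psi,\qquad\Psi=\sup_{0<s\le1}\Big(C\psi_\ell(s)-\frac{\Delta s}2\Big).\tag{7}$$

**Step 5 (Tuning).** Below, $c$ is a small absolute constant.

For $\ell=0$, we have $\Psi\lesssim\min(\sqrt\eta,\eta/\Delta)$. The choices $\eta=\delta^{4/3}$ and $\eta=\delta\sqrt\Delta$ give the two terms of $\rho_0$.

For $\ell=1$ and $\Delta^2\ge\delta$, take $\eta=c\Delta^2$. Since $\psi_1(s)\le2s\sqrt\eta$ for all $s$, we get $\Psi\le0$ and $R_T\lesssim K/\Delta^2\asymp\rho_1$.

For $\ell=1$ and $\Delta^2<\delta$, take $\eta=\delta/\lambda$, where $\lambda=\rho_1/\sqrt{KT}\ge\log2$. By (7), it suffices to show that $\Psi\lesssim\eta\lambda^2$. If $\Delta<\delta$, this follows from $\Psi\lesssim\eta\log^2(1/\eta)$. Otherwise, let $A=\sqrt\eta/\Delta$ and $x=s/\sqrt\eta$. Then $\Delta s=\eta x/A$, and
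$$\psi_1(s)\lesssim\eta\log^2(e+x)\le2\eta\log^2(e+A)+2\eta\log^2(e+x/A).$$
For any constant $C'$, the function $C'\log^2(e+y)-y/2$ is bounded above on $y\ge0$. Hence, $\Psi\lesssim\eta\log^2(e+A)\lesssim\eta\lambda^2$.

For $\ell\ge2$, the choice $\eta=\delta/\sqrt{V(\delta)}\ge\delta^2$ has $V(\eta)\le4V(\delta)$, and gives the first term of $\rho_\ell$. The choice $\eta=c\Delta/V(\Delta)\ge c\Delta^3$ has $\eta V(\eta)\le c(3+\log(1/c))^2\Delta$. For small $c$, it makes $\Psi\le0$ and gives the second term. □

*Remark 3 (Stationary demand).* If $k=1$ is known and $\Delta>0$, one question gives regret $\Delta^{-1}\mathrm{polylog}(nT)$. We may assume $\Delta\ge1/T$. Run PQS with its gap-free tuning for $T_0=\Delta^{-2}\mathrm{polylog}(nT)$ steps, so that both bounds in (5) are at most $\Delta T_0/8$. By (6) and Markov's inequality, $i^*$ has average weight above $1/2$ with probability at least $3/4$. Repeat $O(\log T)$ times and commit to the majority winner. The factor $1/\Delta^2$ in $\rho_1$ is thus due to the changes.

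## 5. Lower Bounds

The following bounds hold for all strategies, including those that know $T$, $k$ and $\Delta$ and use prices that no expert recommends.

**Theorem 5.1 (Optimality of PQS).** *Let $k\ge3$, $n>T$, $\Delta,\delta\le c_0$ and $\ell\ge0$. For every strategy satisfying Assumption 2.1, there is a reward process satisfying Assumption 4.1 for which $R_T\gtrsim\rho_\ell$.*

**Theorem 5.2 (Price lists).** *Let $k\ge3$ and $\Delta,\sqrt{k/T}\le c_0$. In each case below, there is a list of at most $\sqrt T$ prices on which every strategy has the stated regret for some process satisfying Assumption 4.1.*

*(a) If $\ell=1$ and $T\ge2k/\Delta^4$, then $R_T\gtrsim k/\Delta^2$.*

*(b) If $\ell\ge1$ and $\Delta=0$, then $R_T\gtrsim\sqrt{kT}\,\big(1+\log(T/k)/\sqrt\ell\big)$.*

On the list in (a), two questions give regret $O(k\log(T)\log^2(1/\Delta)/\Delta)$.

*Proof of Theorems 5.1 and 5.2.* We construct demands with a hidden revenue peak and bound what one customer reveals about it. We then show that a peak stays hidden for a whole window unless the vendor often posts costly prices. The last step chooses the parameters.

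**Step 1 (Demands).** Fix $\epsilon>0$ and integers $m,w$ such that
$$1\le w\le m/128,\qquad m\le1/(128\epsilon).\tag{8}$$
Let $J=\log(1+w)$. For $a\in\mathbb Z_m$, let $|a|$ be the circular distance to $0$, and define
$$\varphi(a)=\frac1J\max\Big\{0,\ \log\frac{1+w}{1+|a|}\Big\}.$$
Then $0\le\varphi\le\varphi(0)=1$, and $\varphi$ vanishes for $|a|\ge w$. Its mean $\bar\varphi$ is at most $1/64$. For $h\ge1$,
$$J\,|\varphi(a+h)-\varphi(a)|\le\log\Big(1+\frac h{1+\min(|a|,|a+h|)}\Big).$$
Comparing sums with integrals gives
$$\sum_a\varphi(a)^2\le\frac2{J^2}\int_0^{1+w}\log^2\frac{1+w}x\,dx\le\frac{8w}{J^2},\tag{9}$$
$$\sum_a(\varphi(a+h)-\varphi(a))^2\le\frac4{J^2}\int_0^\infty\log^2\Big(1+\frac hx\Big)dx=\frac{4\pi^2h}{3J^2}\le\frac{14h}{J^2}.\tag{10}$$

Let $\xi_a=\frac12+\frac a{4m}$ for $a=0,\dots,m-1$. For $\theta\in\mathbb Z_m$, define a distribution $\mu_\theta$ on $\{0,\frac14,\xi_0,\dots,\xi_{m-1}\}$ by its revenues:
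$$\tfrac14\,\mu_\theta(v\ge\tfrac14)=\tfrac18+\tfrac\epsilon2,\qquad\xi_a\,\mu_\theta(v\ge\xi_a)=\tfrac18+\epsilon\varphi(a-\theta).$$
The mass at $0$ is $\frac12-2\epsilon$. The masses at $\frac14$ and $\xi_{m-1}$ are at least $\frac14$ and $\frac16$. Every other $\xi_a$ has mass at least $\frac1{32m}-2\epsilon\ge\frac1{64m}$. Let $\bar\mu$ be the average of the $\mu_\theta$.

Call a price *active* if it lies in $(\frac14,\xi_{m-1}]$. Its *index* is the least $a$ for which $\xi_a$ is at least that price. An active price receives the same response as $\xi_a$ and earns no more. An inactive price earns at most $\frac18+\frac\epsilon2$ in expectation.

One *safe* expert always recommends $\frac14$. Each of $N=n-1$ other experts recommends a price $\xi_{A_t(i)}$. We use two designs.

- In the *random design*, used for Theorem 5.1, the $A_t(i)$ are independent and uniform. We set $\Lambda=\log N$.
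- In the *list design*, used for Theorem 5.2, $N=m$ and $A_t(i)=i-1$. We set $\Lambda=1$.

Given the advice, let $v_t\sim\bar\mu$ under the law $f^0$, and $v_t\sim\mu_{A_t(i)}$ under the law $f^i$. The safe expert is best under $f^0$, and expert $i$ is best under $f^i$. The gap is at least $\epsilon/4$ in the random design, and also in the list design when $w=1$.

Say that step $t$ *hits* $i$ if $x_t$ is active and its index is at circular distance less than $w$ from $A_t(i)$. Under every one of these laws, each step has nonnegative conditional expected regret. Under $f^0$, posting an active price costs at least $\epsilon/4$. Under $f^i$, failing to hit $i$ costs at least $\epsilon/2$.

**Step 2 (Information from one customer).** Given the past, the advice and the vendor's randomness, the observation at step $t$ is the cell containing $v_t$ in a partition with at most $2\ell+1$ cuts. The cuts are $x_t$, the questions above $x_t$ that would follow a sale, and those below $x_t$ that would follow a refusal. We also tell the vendor whether $v_t=0$.

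Let $r$ be the number of distinct indices of active cuts. Define the *exposure* of the step as $\kappa_t=0$ if $r=0$, and $\kappa_t=w/m+r-1$ otherwise. Summing over cells $S$ of positive mass, let
$$\chi_t(\theta)=\sum_S\frac{(\mu_\theta(S)-\bar\mu(S))^2}{\min(\mu_\theta(S),\bar\mu(S))},\qquad\bar\chi_t=\frac1m\sum_\theta\chi_t(\theta).$$
The quantity $\chi_t(\theta)$ bounds the Kullback–Leibler divergence between the two laws of the observation, in either direction. We claim that
$$\bar\chi_t\le2^{13}\epsilon^2\kappa_t/J^2.\tag{11}$$

This is clear if $r=0$. Otherwise, the cell $\{0\}$ contributes nothing. The two cells outside the extreme active cuts have mass at least $1/6$, and their deviations have size $\epsilon|\varphi(a-\theta)-\bar\varphi|/\xi_a$. By (9), they contribute at most $384\epsilon^2w/(mJ^2)$ to $\bar\chi_t$.

Each of the $r-1$ remaining cells has the form $[\xi_a,\xi_{a+h})$ and mass at least $h/(64m)$. Its deviation is at most
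$$2\epsilon|\varphi(a-\theta)-\varphi(a+h-\theta)|+\epsilon\,\frac hm\,|\varphi(a+h-\theta)-\bar\varphi|.$$
By (9) and (10), the mean square of this over $\theta$ is at most $128\epsilon^2h/(mJ^2)$. Dividing by the mass cancels $h$, which proves (11).

Let $\chi^*$ be the value of $\bar\chi_t$ when $v_t$ is fully observed. Taking $r=m$ and using (8), we get $\chi^*\le134\epsilon\le1$. The same bound holds for every $\bar\chi_t$.

**Step 3 (One window).** Consider a window of $W$ steps. Let $P_i$ be the law of the vendor's transcript when the window has law $f^i$. The transcript includes the vendor's randomness and the earlier history, whose law does not depend on $i$. Let $\bar P=\frac1N\sum_{i\ge1}P_i$. Suppose that, on every path,
$$\sum_{t=1}^W\kappa_t\le2^{-23}\Lambda J^2/\epsilon^2.\tag{12}$$
In the random design, suppose also that $N$ exceeds an absolute constant and that
$$m\le\sqrt N,\qquad W\le N,\qquad\epsilon W\le N^{2/3}\log N.\tag{13}$$
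We show that
$$\mathrm{TV}(\bar P,P_0)\le\frac18,\qquad\frac1N\sum_{i\ge1}\mathbb E_i[\text{number of steps hitting }i]\le\frac W8.\tag{14}$$
By (11) and (12), $\sum_t\bar\chi_t\le2^{-10}\Lambda$ on every path.

*List design.* The chain rule gives $\frac1N\sum_i\mathrm{KL}(P_0\|P_i)\le2^{-10}$. By Pinsker's inequality, $\frac1N\sum_i\mathrm{TV}(P_0,P_i)\le1/32$. Each step hits at most a fraction $2w/m\le1/64$ of the experts. Both parts of (14) follow.

*Random design.* Here $o(1)$ denotes a quantity that tends to zero uniformly as $N\to\infty$. Let $\mathcal L_t(i)$ be the likelihood ratio of $P_i$ to $P_0$ after $t$ steps. Let $\tau_i$ be the first $t$ with $\mathcal L_t(i)>N^{1/4}$. Define
$$u_t(i)=\frac{\mathcal L_{t-1}(i)}N\mathbf 1_{[\tau_i\ge t]},\qquad S_t=\sum_iu_t(i),\qquad U_t(a)=\sum_iu_t(i)\mathbf 1_{[A_t(i)=a]}.$$
Then $u_t(i)\le N^{-3/4}$, $S_t\le N^{1/4}$ and $\mathbb E_0S_t\le1$.

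Given the past, $N^{3/4}U_t(a)$ is a sum of independent variables in $[0,1]$. Each such variable $X$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$. Hence,
$$P_0\big(U_t(a)>(2S_t+1)/m\big)\le e^{-N^{3/4}/m}\le e^{-N^{1/4}}.$$
Since $U_t(a)\le N^{1/4}$, a union bound gives
$$\max_aU_t(a)\le\frac{2S_t+1}m+\zeta_t,\qquad \zeta_t\ge0,\quad\mathbb E_0\zeta_t\le Ne^{-N^{1/4}}.\tag{15}$$

The advice $A_t$ has the same conditional law under every $P_i$. A change of measure therefore gives $\mathbb E_0[S_t\bar\chi_t]\le\frac1N\sum_i\mathbb E_i\bar\chi_t$. By the chain rule and (15),
$$\frac1N\sum_i\mathbb E_i\log\mathcal L_{\tau_i\wedge W}(i)\le\sum_t\mathbb E_0\sum_aU_t(a)\chi_t(a)\le3\cdot2^{-10}\log N+o(1).$$
The negative part of $\log\mathcal L_{\tau_i\wedge W}(i)$ has $P_i$-mean at most $1/e$, because $x\log(1/x)\le1/e$. On $\{\tau_i\le W\}$, this logarithm exceeds $\frac14\log N$. Thus,
$$\frac1N\sum_iP_i(\tau_i\le W)\le12\cdot2^{-10}+o(1)\le\frac1{64}.\tag{16}$$
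By (15) and (16), the average over $i$ of the $P_i$-probability that step $t$ hits $i$ is at most
$$\frac1{64}+2w\,\mathbb E_0\max_aU_t(a)\le\frac1{64}+\frac{6w}m+o(1)\le\frac18.$$
This is the second part of (14).

For the first part, consider the $P_0$-martingale $Y_t=\frac1N\sum_i\mathcal L_{\tau_i\wedge t}(i)$. Its $t$-th increment is the conditional expectation, given the transcript through step $t$, of
$$\sum_iu_t(i)\Big(\frac{\mu_{A_t(i)}(\{v_t\})}{\bar\mu(\{v_t\})}-1\Big).$$
Under $P_0$, given the past and $v_t$, these summands are independent and centered. The increment therefore has second moment at most $\chi^*\,\mathbb E_0\sum_iu_t(i)^2\le134\epsilon N^{-3/4}$. By (13), $\mathbb E_0(Y_W-1)^2=o(1)$. Finally,
$$\mathbb E_0\Big|\frac{d\bar P}{dP_0}-Y_W\Big|\le\frac2N\sum_iP_i(\tau_i\le W)\le\frac1{32}.$$
This completes the proof of (14).

**Step 4 (Placing the changes).** Let $L=\lfloor T/k\rfloor$, and let $W\le L$ and $B$ be positive integers, with (13) holding in the random design. Suppose that (12) holds for any $W$ steps in which at most $B$ posted prices are active. We claim that every strategy has, for some process,
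$$R_T\gtrsim k\epsilon\min\{W,\ BL/W\}.\tag{17}$$

Take $\lfloor(k-1)/2\rfloor\ge k/4$ consecutive blocks of length $L$, and use $f^0$ outside them. Each block contains $\lfloor L/W\rfloor$ disjoint windows. We fix the laws of the blocks in chronological order, first examining the strategy's behavior with $f^0$ throughout the current block.

Suppose that, in every window, more than $B$ active prices are posted with probability at least $1/8$. We then keep $f^0$, and the block has regret at least $\lfloor L/W\rfloor B\epsilon/32$.

Otherwise, choose a window where this probability is below $1/8$. Consider a modified strategy that stops just before the $(B+1)$-th active price in this window, and from then on posts $\frac14$ and asks nothing. It satisfies (12). By (14), it stops with $\bar P$-probability at most $1/4$. The two strategies agree when it does not stop. Hence, for some $i$, the original strategy hits $i$ at most $W/4+W/8$ times in $P_i$-expectation. We use $f^i$ on this window and $f^0$ on the rest of the block. The block then has regret at least $\epsilon W/4$.

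The resulting process has at most $k$ stationary intervals, and (17) follows.

**Step 5 (Choice of parameters).** The exposure of $W$ steps with at most $B$ active posted prices is at most
$$\frac{Bw}m\quad(\ell=0),\qquad\frac{Ww}m+2B\quad(\ell=1),\qquad W\min(2\ell+1,m)\quad(\ell\ge2).$$
The middle bound holds because, with one question, an inactive posted price leaves at most one active cut. This is where one question differs from two.

From now on, let $\delta=\sqrt{\Lambda/L}$. In the random design, this changes $\delta$ and $\rho_\ell$ only by constant factors, and we have $K\asymp k\Lambda$ and $\sqrt{KT}\asymp kL\delta$. Unless stated otherwise, $m=\lfloor1/(128\epsilon)\rfloor\asymp1/\epsilon$. We first choose an absolute constant $c$ small enough for (12) and $W\le L$. We then choose $c_0$ small enough for (8) to hold, for all floors to be positive, and for $N\ge T$ to be large in the random design.

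*No question.* Take $\epsilon=4\max(\Delta,\delta^{2/3})$, $w=1$, $B=\lfloor c\Lambda/\epsilon^3\rfloor\le L$ and $W=\lfloor\sqrt{BL}\rfloor$. The exposure is $O(c\Lambda/\epsilon^2)$. By (17), $R_T\gtrsim kL\delta/\sqrt\epsilon\asymp\rho_0$.

*One question, $\Delta^2\ge\delta$.* Take $\epsilon=4\Delta$, $w=1$, $W=\lfloor c\Lambda/\epsilon^3\rfloor$ and $B=\lfloor c\Lambda/\epsilon^2\rfloor$. The exposure is $O(c\Lambda/\epsilon^2)$. Since $\epsilon^4\ge\Lambda/L$, we have $W\le\epsilon L\asymp BL/W$. Hence, $R_T\gtrsim k\Lambda/\Delta^2\asymp\rho_1$.

*One question, $\Delta^2<\delta$.* Take $\epsilon=4\max(\Delta,\delta\log(1/\delta))$, and let $x=\delta/\epsilon^2\in[1/16,64m]$. Take $w=\lceil2^{-14}x\rceil$. Then $w\lesssim x$ and $J\asymp\log(1+x)\lesssim\epsilon/\delta$. Set
$$W=\lfloor cL\delta J/\epsilon\rfloor,\qquad B=\lfloor c\Lambda J^2/\epsilon^2\rfloor.$$
Since $L\delta x=\Lambda/\epsilon^2$, the exposure is $O(c\Lambda J^2/\epsilon^2)$. Also, $BL/W\gtrsim W$. Hence, $R_T\gtrsim kL\delta\log(1+x)$. If $\epsilon=4\Delta$, this is of order $\rho_1$ by definition. Otherwise, $\log(1+x)\asymp\log(1/\delta)$, and again $R_T\gtrsim\rho_1$.

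*Two or more questions.* Take $\epsilon=4\max(\Delta,\delta\sqrt{V(\delta)})$ and
$$W=B=\lfloor c\Lambda V(\epsilon)/\epsilon^2\rfloor\le L.$$
If $\ell\ge\log^2(1/\epsilon)$, take $m=128$ and $w=1$. Otherwise, take $w=\lfloor m/128\rfloor$, so that $J\asymp\log(1/\epsilon)$. In both cases, the exposure is $O(c\Lambda J^2/\epsilon^2)$, and $R_T\gtrsim k\Lambda V(\epsilon)/\epsilon$. If $\epsilon=4\Delta$, this is of order $KV(\Delta)/\Delta$. Otherwise, $\delta\le\epsilon\le\sqrt\delta$, so $V(\epsilon)\asymp V(\delta)$ and the bound is of order $\sqrt{KTV(\delta)}$.

In all four cases, $m\le1/(512\delta)\le\sqrt T/512$ and $\epsilon W\le L\delta^{2/3}=L^{2/3}\Lambda^{1/3}$. Thus, (13) holds in the random design. The gap is at least $\epsilon/4\ge\Delta$, which proves Theorem 5.1.

In the list design, the same computations apply with $k$ in place of $K$, on a list of $m+1\le\sqrt T$ prices. Part (a) of Theorem 5.2 is the second case, where $w=1$ ensures the gap. Part (b) is given by the last two cases with $\Delta=0$. □

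## 6. Discussions

The first question permits logarithmic regret, and the second brings the dependence on the gap from $1/\Delta^2$ to nearly $1/\Delta$. Further questions remove only logarithmic factors. The construction with $m=128$ remains valid when valuations are fully observed, so the full-information rate is $\min\{\sqrt{KT},K/\Delta\}$. Without a gap, reaching this rate takes on the order of $\log^2(T/K)$ questions per customer.

Our vendor asks the questions simultaneously. If each may depend on earlier answers, then $\ell$ questions are equivalent to $2^\ell-1$ simultaneous ones. Binary search gives one direction, and asking every question in the decision tree gives the other. All three theorems then hold with $\ell$ replaced by $2^\ell-1$.

Two limitations remain. The bounds match up to constants for $n>T$ experts whose advice varies across customers. For a price list, our lower bounds have $k$ where the upper bounds have $k\log(nT)$, and we do not know the exact logarithms. In addition, the logarithmic bounds use a known $\Delta$, and the others use a known $k$. We leave open whether the same rates can be attained with neither.

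## References

Auer, P., Cesa-Bianchi, N., Freund, Y., & Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Computing*, *32*, 48–77.

Avner, O., Mannor, S., & Shamir, O. (2012). Decoupling exploration and exploitation in multi-armed bandits. *Proc. ICML*.

Dai, Y., Lin, T., & Slivkins, A. (2026). The power of two choices in dynamic pricing: As good as full feedback, instance-wise. Preprint. arXiv:2611.10345.

Gaillard, P., Stoltz, G., & van Erven, T. (2014). A second-order bound with excess losses. *Proc. COLT*.

Garivier, A., & Moulines, E. (2008). On upper-confidence bound policies for non-stationary bandit problems. Preprint. arXiv:0805.3415.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research*, *56*, 607–617.

Herbster, M., & Warmuth, M. K. (1998). Tracking the best expert. *Machine Learning*, *32*, 151–178.

Kleinberg, R., & Leighton, T. (2003). The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *Proc. FOCS*.

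Lu, Z., Zhang, Q., Chen, X., Zhang, F., Woodruff, D., & Hazan, E. (2024). Adaptive regret for bandits made possible: Two queries suffice. *Proc. ICLR*.

Okoroafor, P., Gupta, V., Kleinberg, R., & Goh, E. (2023). Non-stochastic CDF estimation using threshold queries. *Proc. SODA*.

Rhee, C.-H., & Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research*, *63*, 1026–1043.

Rouyer, C., & Seldin, Y. (2020). Tsallis-INF for decoupled exploration and exploitation in multi-armed bandits. *Proc. COLT*.

Yu, J. Y., & Mannor, S. (2009). Piecewise-stationary bandit problems with side observations. *Proc. ICML*.

Zimmert, J., & Seldin, Y. (2021). Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *J. Mach. Learn. Res.*, *22*.

Zuo, S. (2026). Online learning with ordered experts (via two-point feedback). Preprint. arXiv:2611.07629.
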